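# On Sufficient and Necessary Conditions in Unbounded CTL: The Exact Cost of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting removes atoms from a specification in Computation Tree Logic (CTL) and keeps its consequences over the other atoms. It yields the strongest necessary condition (SNC) and the weakest sufficient condition (WSC) of a property. Feng et al. (2020) characterised forgetting by four postulates when formulas and state spaces are bounded. The characterisation was later extended to unbounded CTL, where a result of forgetting may fail to exist. We make it effective and determine its exact cost, over finite Kripke structures of arbitrary size.

From a formula $\varphi$ and a number $m$ we compute a consequence of $\varphi$ that has $m^2 2^{O(|\varphi|)}$ distinct subformulas and agrees with forgetting on all structures with at most $m$ states. To check a proposed result it suffices to take $m$ doubly exponential, and a doubly exponential bound is necessary. Recognising a result of forgetting, an SNC or a WSC is $\Pi_2^p$-complete without temporal operators, coNEXPTIME-complete with AX alone, EXPSPACE-complete with AG alone, and 2EXPTIME-complete with every other set of CTL operators. The last case includes $\mathrm{CTL_{AF}}$, even when a single atom is forgotten.

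## 1 Introduction

A specification often mentions details that later cease to matter. Forgetting should remove them and preserve everything that the specification says about the rest. In CTL this can be difficult even for very short formulas.

**Example 1 (Production line).** Let $a$ mean that an order is shipped, and $p$ that the line is shut down. The formula
$$\mathrm{EG}\big(\neg p\wedge \mathrm{AF}(p\vee a)\big)$$
asks for a run without shutdown, during which a shipment or a shutdown is always inevitable. Suppose that shutdowns are no longer recorded. What remains is the requirement that some run ships infinitely often. No CTL formula expresses this (Emerson and Halpern 1986).

Feng et al. (2020) avoid the difficulty by fixing a finite supply of states. Their Representation Theorem identifies the result of forgetting with the formula that satisfies four postulates, and they obtain the SNC and WSC from it. Their algorithm lists all models, at a cost exponential in the number of states.

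Three questions remain. How large must the state space be before a test on it is conclusive? Must the models be listed? How hard is it to check the postulates? We answer them as follows.

1. **A finite form of the Representation Theorem** (Theorems 1 and 2). We construct consequences $\chi_m$ of $\varphi$, with $m^2 2^{O(|\varphi|)}$ distinct subformulas, that agree with forgetting on structures with at most $m$ states. For a suitable doubly exponential $m$, the infinitely many instances of the persistence postulates can be replaced by the single instance for $\chi_m$.
2. **The state bound is optimal** up to a polynomial in the top exponent (Theorem 3). This holds in every fragment that has a temporal operator other than AX.
3. **The exact complexity for every set of operators** (Theorems 4 and 5). For $\mathrm{CTL_{AF}}$, where $\Pi_2^p$-completeness had been stated, checking the postulates is 2EXPTIME-complete when states are not bounded. Hardness needs only temporal depth two, one forgotten atom, and the proposed result $\top$.

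Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats forgetting, Section 5 the SNC and WSC, and Section 6 the algorithm. The longer proofs are sketched in the text and given in full in the appendix.

## 2 Related Work

Forgetting goes back to Lin and Reiter (1994), and its use for the SNC and WSC to Lin (2001). The four postulates are due to Zhang and Zhou (2009). Feng et al. (2020) proved the Representation Theorem for bounded CTL, and Feng et al. (2022) extended it to unbounded CTL. Conditions (i)–(iii) of our Theorem 2 are theirs.

Semantically, forgetting is a bisimulation quantifier. The modal $\mu$-calculus is closed under such quantifiers (D'Agostino and Hollenberg 2000), and Feng et al. (2023) study forgetting in that logic. Our Lemma 1 is a concrete instance, based on the tableau of Emerson and Halpern (1985). The 2EXPTIME upper bound follows the usual automata-theoretic route, as in Lutz and Wolter (2011).

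The closest lower bounds concern conservative extensions. Deciding these is 2EXPTIME-complete for $\mathcal{ALC}$ TBoxes (Ghilardi, Lutz and Wolter 2006), a setting with both next-step and global constraints. It is coNEXPTIME-complete for the modal logic K and in EXPSPACE for S4 (Ghilardi et al. 2006). Our result for AX is essentially their result for K, with one forgotten atom. Our problem for AG differs from the S4 problem, because our bisimulations must respect single transitions. The propositional case is due to Lang, Liberatore and Marquis (2003).

The $\Pi_2^p$ bounds of Feng et al. (2020) for $\mathrm{CTL_{AF}}$ use polynomial-size models and the NP-completeness of satisfiability stated by Meier et al. (2009). Lück (2015) showed that satisfiability in this fragment is in fact PSPACE-complete. We show that forgetting is much harder still, although the fragment has neither a next-step operator nor a global one.

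Our reduction detects errors along paths, following Vardi and Stockmeyer (1985) and Johannsen and Lange (2003). The latter also cut paths short by side branches. Lück uses side branches to control AF.

## 3 Notation and Preliminaries

### 3.1 Kripke structures

Let $\mathcal A$ be a finite set containing the atoms under discussion. A *structure* $\mathcal K=(S,R,L,s_0)$ has a finite set $S$ of states, a relation $R$ in which every state has a successor, a labelling $L:S\to2^{\mathcal A}$, and a root $s_0$. All states are reachable from the root, and in constructions we discard those that are not. There is no bound on $|S|$.

### 3.2 Syntax and semantics of CTL

Formulas are built from $\top$ and atoms by $\neg$, $\vee$, $\mathrm{EX}$, $\mathrm E[\cdot\,\mathrm U\,\cdot]$ and $\mathrm A[\cdot\,\mathrm U\,\cdot]$, with the usual semantics. We put $\mathrm{EF}\alpha=\mathrm E[\top\,\mathrm U\,\alpha]$ and $\mathrm{AF}\alpha=\mathrm A[\top\,\mathrm U\,\alpha]$. The operators AX, AG and EG are the duals of EX, EF and AF. We write $\mathcal K\models\varphi$ if $\varphi$ holds at the root. Entailment and equivalence refer to all structures.

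The length of $\varphi$ is $|\varphi|$, and its set of atoms is $\mathrm{Var}(\varphi)$. We write $\mathrm{IR}(\varphi,V)$ if $\varphi$ is equivalent to a formula without atoms from $V$. For $O\subseteq\{\mathrm{AX,AF,AG,AU,EU}\}$, the fragment $\mathrm{CTL}_O$ allows all Boolean connectives and the operators in $O$, hence also their duals.

We use one standard result about the $\mu$-calculus.

**Fact 1** (Emerson and Jutla 1999; Wilke 2001). *Satisfiability of a system of modal $\mu$-calculus equations of size $k$, equivalently nonemptiness of an alternating parity automaton on Kripke structures, is decidable in time $2^{k^{O(1)}}$. A satisfiable system has a model with $2^{k^{O(1)}}$ states.*

CTL formulas translate into such systems at linear cost, and so do Boolean combinations of systems.

## 4 Forgetting in CTL

### 4.1 $V$-bisimulation

**Definition 1.** A *$V$-bisimulation* between $\mathcal K$ and $\mathcal K'$ is a relation that links the roots and has the following property. If it links $s$ and $s'$, then $L(s)\setminus V=L'(s')\setminus V$, and each successor of either state is linked to a successor of the other. We write $\mathcal K\leftrightarrow_V\mathcal K'$ if there is one.

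This is an equivalence relation. Linked states satisfy the same formulas $\eta$ with $\mathrm{IR}(\eta,V)$, and paths from them can be matched state by state.

**Definition 2 (Forgetting).** $\mathsf F(\varphi,V)$ is the class of structures $\mathcal K$ such that $\mathcal K\leftrightarrow_V\mathcal K'$ for some $\mathcal K'\models\varphi$. We call $\mathcal K'$ a *witness*. A *result of forgetting $V$ from $\varphi$* is a formula without atoms from $V$ whose models form exactly this class.

We use $\mathsf F(\varphi,V)$ like a formula in entailments, whether or not a result exists.

Witnesses will often be obtained by copying a path $\pi=s_0\dots s_k$ that starts at the root. The structure $\mathcal K^\pi$ adds new states $e_0,\dots,e_k$ to $\mathcal K$ and has root $e_0$. The state $e_j$ has the label of $s_j$, an edge to each successor of $s_j$, and an edge to $e_{j+1}$ if $j<k$. If $\pi$ is given as a lasso with back edge $s_k\to s_i$, we also add $e_k\to e_i$. However the atom $p$ is then reassigned, we have $\mathcal K\leftrightarrow_{\{p\}}\mathcal K^\pi$.

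**Example 2 (continued from Example 1).** In a model of the specification, the path given by EG meets $a$ infinitely often. Conversely, suppose that $\mathcal K$ has a lasso $\pi$ with $a$ on its loop. In $\mathcal K^\pi$, make $p$ true exactly on the old states. A path from a new state either follows the copy and meets $a$, or leaves it and meets $p$. So $\mathcal K^\pi$ is a witness.

### 4.2 Characterization of forgetting

Fix $\varphi$ and $V$. An *until* is a subformula $u$ of $\varphi$ of the form $\mathrm E[\alpha\,\mathrm U\,\beta]$ or $\mathrm A[\alpha\,\mathrm U\,\beta]$. A *type* is a set $t$ of subformulas that respects $\top$, $\neg$ and $\vee$ and satisfies two conditions for each until: $\beta\in t$ implies $u\in t$, and $u\in t$ implies $\alpha\in t$ or $\beta\in t$. Let $T$ be the set of types.

An until $u$ is *open* in $t$ if $\alpha\in t$ and $\beta\notin t$. It is *pending* if, in addition, $u\in t$. The following table defines *constraints* and *demands* that $t$ places on a type $t'$.

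| Situation in $t$ | Condition on $t'$ | Kind |
|---|---|---|
| $\mathrm{EX}\alpha\notin t$ | $\alpha\notin t'$ | constraint |
| A-until $u$ pending | $u\in t'$ | constraint |
| E-until $u$ open, not pending | $u\notin t'$ | constraint |
| $\mathrm{EX}\alpha\in t$ | $\alpha\in t'$ | demand |
| E-until $u$ pending | $u\in t'$ | demand |
| A-until $u$ open, not pending | $u\notin t'$ | demand |

Write $t\to t'$ if $t'$ meets all constraints of $t$. In a structure $\mathcal K$, write $(s,t)\to(s',t')$ if $sRs'$ and $t\to t'$. The pair $(s,t)$ *matches* if $L(s)$ and $t$ agree on $\mathrm{Var}(\varphi)\setminus V$.

For $Y\subseteq S\times T$, let $\mathrm{Pre}(Y)$ consist of the matching pairs $(s,t)$ such that

- (a) for each successor $s'$ of $s$ there is $(s',t')\in Y$ with $t\to t'$;
- (b) each demand of $t$ is met by some $(s',t')\in Y$ with $(s,t)\to(s',t')$.

Let $\mathrm{Step}_u(Z,Y)$ consist of the pairs $(s,t)\in\mathrm{Pre}(Z)$ for which one of the following holds:

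- $u$ is not pending in $t$;
- $u$ is an A-until and $(s,t)\in\mathrm{Pre}(Y)$;
- $u$ is an E-until and $(s,t)\to(s',t')$ for some $(s',t')\in Y$ with $u\in t'$.

Let $\mathrm{Ful}_u(Z)$ be the least fixed point of $Y\mapsto\mathrm{Step}_u(Z,Y)$. Finally, let $Z_{\mathcal K}$ be the greatest fixed point of
$$\Gamma(Z)=\mathrm{Pre}(Z)\cap\bigcap_u\mathrm{Ful}_u(Z).$$

**Lemma 1.**
(i) *$Z_{\mathcal K}=\mathrm{Pre}(Z_{\mathcal K})=\mathrm{Ful}_u(Z_{\mathcal K})$ for every until $u$.*
(ii) *$\mathcal K\models\mathsf F(\varphi,V)$ iff $(s_0,t)\in Z_{\mathcal K}$ for some type $t$ containing $\varphi$.*

Intuitively, $Z_{\mathcal K}$ lists the types that copies of each state can carry.

These operations can be performed on formulas. A family $(\xi_t)_{t\in T}$ *describes* the set $\{(s,t):s\models\xi_t\}$. Let $\mathit{mat}_t$ be the conjunction of literals expressing that a state matches $t$. Then $\mathrm{Pre}$ of this set is described by
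$$\mathit{mat}_t\wedge\mathrm{AX}\bigvee_{t\to t'}\xi_{t'}\ \wedge\bigwedge_{d\text{ demand of }t}\mathrm{EX}\bigvee_{t\to t',\ t'\text{ meets }d}\xi_{t'},$$
and $\mathrm{Step}_u$ is described similarly.

**Definition 3.** Let $m\ge1$ and $h=m|T|$. Define families of formulas by $Z^0_t=\top$, $Y^{i,0}_{u,t}=\bot$ and
$$Y_u^{i,j+1}=\mathrm{Step}_u(Z^i,Y_u^{i,j}),\qquad Z^{i+1}=\mathrm{Pre}(Z^i)\cap\bigcap_uY_u^{i,h}.$$
Put
$$\chi_m(\varphi,V)=\Big(\mathrm{AG}\bigwedge_{i<h,\,u,\,t}\big(Y^{i,h+1}_{u,t}\to Y^{i,h}_{u,t}\big)\Big)\to\bigvee_{t\ni\varphi}Z^h_t.$$

The premise says that the inner iterations have converged. It keeps $\chi_m$ a consequence of $\varphi$ on structures of every size.

**Theorem 1.** *The formula $\chi_m=\chi_m(\varphi,V)$ uses only atoms from $\mathrm{Var}(\varphi)\setminus V$ and has $m^22^{O(|\varphi|)}$ distinct subformulas. Moreover:*

(i) *$\mathsf F(\varphi,V)\models\chi_m$, and hence $\varphi\models\chi_m$;*

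(ii) *if $\mathcal K$ has at most $m$ states, then $\mathcal K\models\chi_m$ iff $\mathcal K\models\mathsf F(\varphi,V)$.*

Left as fixed points, the same operations form a system of equations of exponential size. This gives the next lemma.

**Lemma 2.** *There is a constant $c$ with the following property. If $\psi\models\mathsf F(\varphi,V)$ or $\mathsf F(\varphi,V)\models\psi$ fails, then it fails in a structure with at most*
$$M(\varphi,\psi)=2^{(|\psi|+2^{|\varphi|})^c}$$
*states. Both entailments are decidable in doubly exponential time.*

### 4.3 Semantic properties of forgetting

The postulates of Zhang and Zhou (2009), for a proposed result $\varphi'$, are:

- **(W)** $\varphi\models\varphi'$.
- **(PP)** If $\mathrm{IR}(\eta,V)$ and $\varphi\models\eta$, then $\varphi'\models\eta$.
- **(NP)** If $\mathrm{IR}(\eta,V)$ and $\varphi\not\models\eta$, then $\varphi'\not\models\eta$.
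- **(IR)** $\mathrm{IR}(\varphi',V)$.

**Theorem 2 (Representation Theorem).** *Let $\varphi,\varphi'$ be any CTL formulas, let $V\subseteq\mathcal A$, and let $m\ge M(\varphi,\varphi')$. The following are equivalent.*

(i) *$\varphi'\equiv\mathsf F(\varphi,V)$.*

(ii) *$\varphi'$ has the same models as $\{\eta:\varphi\models\eta,\ \mathrm{IR}(\eta,V)\}$.*

(iii) *(W), (PP), (NP) and (IR) hold.*

(iv) *(W) and (IR) hold, and $\varphi'\models\chi_m(\varphi,V)$.*

(v) *$\varphi'$ and $\chi_m(\varphi,V)$ agree on all structures with at most $m$ states.*

*Proof.* Let $\Phi$ be the set in (ii). By invariance under $V$-bisimulation, every structure in $\mathsf F(\varphi,V)$ satisfies $\Phi$. Conversely, a model of $\Phi$ with $k$ states satisfies $\chi_k\in\Phi$, so it lies in $\mathsf F(\varphi,V)$ by Theorem 1. Hence (i) and (ii) are equivalent.

Assume (i) and (ii). Then (W) and (PP) are immediate, and (NP) follows from (W). The models of $\varphi'$ are closed under reassigning $V$, so replacing these atoms by $\bot$ gives an equivalent formula. This proves (iii).

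Condition (iii) implies (iv), since $\chi_m\in\Phi$.

Assume (iv). Then $\varphi'\in\Phi$, so $\mathsf F(\varphi,V)\models\varphi'$. If the converse failed, Lemma 2 would give a counterexample with at most $m$ states. By Theorem 1 it would satisfy $\varphi'\wedge\neg\chi_m$, contrary to (iv). So (i) holds.

Finally, (i) and (v) are equivalent by Theorem 1(ii) and Lemma 2. ∎

Satisfiable CTL formulas have models of singly exponential size, and this motivates the state bound of Feng et al. (2020). For forgetting, such a bound is too small.

**Theorem 3 (Optimality).** *Let $O$ contain an operator other than AX. For each $k$ there is $\theta_k\in\mathrm{CTL}_O$, of length polynomial in $k$, such that $\mathsf F(\theta_k,\{p\})$ contains every structure with fewer than $2^{2^k}$ states but does not contain every structure.*

So for $\varphi=\theta_k$ and $\varphi'=\top$, condition (v) holds for all $m<2^{2^k}$, while (i) fails.

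### 4.4 Complexity results

**Theorem 4 (Entailment and Equivalence).** *For $\varphi,\psi\in\mathrm{CTL}_O$ and a set $V$ of atoms, consider the problems*

1. *$\psi\models\mathsf F(\varphi,V)$;*
2. *$\psi\equiv\mathsf F(\varphi,V)$, that is, whether $\psi$ satisfies the postulates;*
3. *$\mathsf F(\psi,V)\models\mathsf F(\varphi,V)$;*
4. *$\mathsf F(\psi,V)\equiv\mathsf F(\varphi,V)$.*

*Each is complete, under polynomial-time reductions, for the following class.*

| $O$ | Class |
|---|---|
| $\emptyset$ | $\Pi_2^p$ |
| $\{\mathrm{AX}\}$ | coNEXPTIME |
| $\{\mathrm{AG}\}$ | EXPSPACE |
| every other set | 2EXPTIME |

*For $O\neq\emptyset$, hardness holds with $\psi=\top$ and $|V|=1$. For $O=\{\mathrm{AF}\}$, it holds with $\varphi$ of temporal depth two as well.*

The lower bound for AF extends Example 2. Once $\neg p$ marks a copied path, $\mathrm{AF}(p\vee\beta)$ says that $\beta$ occurs later on that path. One forgotten atom can therefore point to an error in the computation tree of an alternating machine that uses exponential space. A structure lies outside $\mathsf F(\varphi,\{p\})$ only if it contains no error.

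With AG alone, the set of true EF-formulas can only shrink along a path. This limits the branching that a counterexample needs, and gives the EXPSPACE bound.

## 5 Necessary and Sufficient Conditions

**Definition 4** (Lin 2001; Feng et al. 2020). Let $V\subseteq\mathrm{Var}(\varphi)$ and $q\in U=\mathrm{Var}(\varphi)\setminus V$. A formula $\psi$ over $V$ is a *necessary condition* of $q$ on $V$ under $\varphi$ if $\varphi\models q\to\psi$. It is an *SNC* if also $\varphi\models\psi\to\psi'$ for every necessary condition $\psi'$. *Sufficient conditions* and *WSCs* are defined by reversing these implications.

**Theorem 5.** *In this setting, with no bound on formulas or structures:*

(i) *$\psi$ is an SNC iff $\varphi\wedge q\models\psi$ and $\varphi\wedge\psi\models\mathsf F(\varphi\wedge q,U)$.*

(ii) *$\chi_m(\varphi\wedge q,U)$ is a necessary condition. In structures with at most $m$ states, it implies every necessary condition.*

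(iii) *For $\varphi,\psi\in\mathrm{CTL}_O$, deciding whether $\psi$ is an SNC is complete for the class in Theorem 4. For $O\ne\emptyset$, hardness holds with $U=\{q\}$ and $\psi=\top$.*

*The dual statements hold for WSCs, with $\psi=\bot$ in (iii).*

*Proof.* The necessary conditions are the consequences of $\varphi\wedge q$ over $V$. They all hold throughout $\mathsf F(\varphi\wedge q,U)$, and they include every $\chi_m(\varphi\wedge q,U)$. Theorem 1 now gives (ii). It also shows that a structure satisfies all necessary conditions iff it lies in $\mathsf F(\varphi\wedge q,U)$, which gives (i).

Membership in (iii) follows from (i) and Theorem 4, because ordinary entailment is problem 1 with nothing forgotten.

For hardness, the appendix shows that deciding the validity of $\mathsf F(\theta,U)$ is hard for formulas $\theta$ that entail $\neg p$ for some $p\in U$. If $O\neq\emptyset$, then $U=\{p\}$. Replace $p$ by $\neg q$ in $\theta$, and by $q$ in $U$, so that $\theta\models q$. Put $\varphi=q\to\theta$.

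By (i), $\top$ is an SNC iff $\varphi\models\mathsf F(\theta,U)$. Every structure is $U$-bisimilar to a model of $\varphi$, obtained by making $q$ false at the root. So this entailment holds iff $\mathsf F(\theta,U)$ is valid.

Finally, $\psi$ is a WSC of $q$ iff $\neg\psi$ is an SNC of $\neg q$. ∎

## 6 An Algorithm for Forgetting in CTL

Definition 3 gives a procedure that never inspects a model.

> **Algorithm 1.** Input: $\varphi$, $V$ and a state bound $m$.
> 1. List the types and their demands, compute $\to$, and set $h=m|T|$.
> 2. For $i=0,\dots,h-1$, build $Y_u^{i,0},\dots,Y_u^{i,h+1}$ for all $u$, and then $Z^{i+1}$. Store each subformula once.
> 3. Return $\chi_m(\varphi,V)$.

Its running time is polynomial in $m\,2^{|\varphi|}$. The space bound given for the algorithm of Feng et al. (2020) contains the factor $m^{2(m+2)}$. At their state bound $m=|\varphi|8^{|\varphi|}$, the cost thus falls from doubly to singly exponential. Some polynomial dependence on $m$ is unavoidable, as an example of Wolper (1983) shows.

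**Proposition 1.** *There is a fixed $\varphi$ such that every CTL formula agreeing with $\mathsf F(\varphi,\{p\})$ on all structures with at most $m$ states has at least $m-3$ distinct subformulas.*

The comparison needs two qualifications. First, our output shares subformulas, and may be much longer when written out. Second, Theorem 1 bounds the structure being tested but not its witness, whereas the bounded framework limits both.

If witnesses are limited too, then results with polynomially many subformulas, in $m$, would give $\mathrm{NP}\subseteq\mathrm{P/poly}$. To see this, let $\varphi$ say that three atoms, all forgotten, properly colour the states. View a connected graph with $m\ge2$ vertices as a structure whose states are named by $\lceil\log m\rceil$ further atoms. A witness with at most $m$ states is then a recoloured copy of the graph. So evaluating the result would decide 3-colourability.

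## 7 Concluding Remarks

**Summary.** The Representation Theorem for unbounded CTL reduces to a test against one explicit formula. The test needs doubly exponentially many states, and this is optimal. We classified the recognition of results of forgetting, SNCs and WSCs for every set of temporal operators. For these tasks, AF alone is as hard as all of CTL.

**Future work.** We have not classified the problem $\mathcal K\models\mathsf F(\varphi,V)$ for a given structure, nor the variants in which witnesses are bounded. There is also a gap between the linear lower bound and the quadratic upper bound in $m$.

## A Supplementary Material: Proof Appendix

### A.1 Characterization of forgetting

**Proof of Lemma 1.** (i) Let $Z=Z_{\mathcal K}$. Then $Z\subseteq\mathrm{Ful}_u(Z)\subseteq\mathrm{Pre}(Z)$, and also $Z\subseteq\mathrm{Pre}(Z)$ if there are no untils. Every pair in $\mathrm{Pre}(Z)$ lies in $\mathrm{Step}_u(Z,\mathrm{Ful}_u(Z))=\mathrm{Ful}_u(Z)$. For a pending A-until this follows by monotonicity of $\mathrm{Pre}$, and for a pending E-until by its demand. Hence $\mathrm{Pre}(Z)\subseteq\Gamma(Z)=Z$, and all these sets are equal.

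(ii) Let $B$ be a $V$-bisimulation between $\mathcal K$ and $\mathcal K'\models\varphi$. Let $\mathrm{tp}(s')$ be the set of subformulas true at $s'$, and put $Z=\{(s,\mathrm{tp}(s')):sBs'\}$. The bisimulation conditions give $Z\subseteq\mathrm{Pre}(Z)$.

If $u$ is pending at $s'$, count the steps needed to reach its second argument, along the best path for E and the worst path for A. This number is finite, and induction on it gives $(s,\mathrm{tp}(s'))\in\mathrm{Ful}_u(Z)$. Thus $Z\subseteq\Gamma(Z)$, so $Z\subseteq Z_{\mathcal K}$.

Conversely, let $(s_0,t_0)\in Z=Z_{\mathcal K}$ with $\varphi\in t_0$. List the untils as $u_1,\dots,u_k$, with indices modulo $k$. The *$i$-rank* of $x\in Z$ is the stage at which $x$ enters $\mathrm{Ful}_{u_i}(Z)$.

We build a witness with states $(x,i)$, where $x=(s,t)\in Z$. The label of this state is $(L(s)\setminus V)\cup(t\cap V)$, and the root is $((s_0,t_0),1)$. Its successors are as follows.

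1. If $u_i$ is not pending in $t$: all $(x',i+1)$ with $x\to x'\in Z$.
2. If $u_i$ is a pending A-until: all $(x',i)$ with $x\to x'\in Z$ and $x'$ of smaller $i$-rank.
3. If $u_i$ is a pending E-until: the states in rule 1, and one *chosen* $(x',i)$ such that $x\to x'\in Z$, the type of $x'$ contains $u_i$, and $x'$ has smaller $i$-rank.

If there are no untils, use one index and rule 1. In each case the successors satisfy (a) and (b). So projection onto $S$ is a $V$-bisimulation. Ranks cannot decrease forever, so every infinite path visits every index.

We show by induction that a subformula holds at $((s,t),i)$ iff it belongs to $t$. Atoms, Boolean connectives and EX are immediate. Let $u_j$ have arguments $\alpha,\beta$.

- *An A-until belongs to $t$.* On each path it stays pending until $\beta$ holds. If it stayed pending forever, the path would reach index $j$ and then lower the $j$-rank forever.
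- *An E-until belongs to $t$.* While it is pending, follow the chosen successor at index $j$, and a successor meeting its demand at other indices. The same rank argument shows that $\beta$ is reached.
- *An A-until does not belong to $t$.* Its demands give a path on which $\beta$ fails forever, or up to and including a state where $\alpha$ fails.
- *An E-until does not belong to $t$.* Its constraints give every path this property.

So the root satisfies $\varphi$. ∎

**Proof of Theorem 1.** There are $O(h^2|\varphi|)$ operations. Each adds $O(|\varphi||T|^2)$ subformulas, and $|T|\le2^{|\varphi|}$. Atoms occur only in the formulas $\mathit{mat}_t$.

Suppose that the premise of $\chi_m$ holds in $\mathcal K$. Then each $Y_u^{i,h}$ describes $\mathrm{Ful}_u$ of the set described by $Z^i$. So $Z^h$ describes $\Gamma^h(S\times T)\supseteq Z_{\mathcal K}$, and (i) follows from Lemma 1.

If $|S|\le m$, there are at most $h$ pairs, so every monotone iteration is stationary after $h$ stages. The premise then holds, and $Z^h$ describes $Z_{\mathcal K}$. This gives (ii). ∎

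**Proof of Lemma 2.** Take an outer block of greatest fixed-point equations $Z_t=\mathrm{Pre}(Z)_t\wedge\bigwedge_uY_{u,t}$ and an inner block of least fixed-point equations $Y_{u,t}=\mathrm{Step}_u(Z,Y_u)_t$. This system has size $2^{O(|\varphi|)}$. By Lemma 1, $\bigvee_{t\ni\varphi}Z_t$ defines $\mathsf F(\varphi,V)$. Apply Fact 1 to $\psi\wedge\neg\mathsf F(\varphi,V)$ and to $\neg\psi\wedge\mathsf F(\varphi,V)$, requiring in both that every state has a successor. ∎

### A.2 The construction for Theorems 3 and 4

#### Corridor games

A *game* consists of a number $n\ge1$ in unary, a set $\Theta$ of tiles, a tile $\tau_0$, a subset $\Theta_1$, and relations $\mathit{Hor}_0,\mathit{Hor}_1,\mathit{Ver}$ on $\Theta$. Put $N=2^n$ and $\mathit{Hor}=\mathit{Hor}_0\cup\mathit{Hor}_1$.

A word $w_0w_1\dots$ is *legal* if $w_0=\tau_0$ and, wherever these positions exist,
$$(w_i,w_{i+1})\in\mathit{Hor},\qquad(w_i,w_{i+N})\in\mathit{Ver},\qquad w_i\in\Theta_1\iff N\mid i.$$
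A *solution* is a set $\Sigma$ of finite legal words that contains the word $\tau_0$ and has the following property. If $w\in\Sigma$ ends in $\tau$ and $b\in\{0,1\}$, then $w\tau'\in\Sigma$ for some $(\tau,\tau')\in\mathit{Hor}_b$. A game is *linear* if $\mathit{Hor}_0=\mathit{Hor}_1$.

**Lemma 3.** *Existence of a solution is 2EXPTIME-hard. For linear games it is EXPSPACE-hard.*

*Proof.* Alternating exponential space equals 2EXPTIME (Chandra, Kozen and Stockmeyer 1981). Take a one-tape alternating machine that halts on all branches. Suppose it uses at most $N>|x|$ cells on the nonempty input $x$, where $n$ is polynomial in $|x|$.

Each configuration has a 0-successor and a 1-successor. Halting configurations count as existential and are their own successors. Write configurations as words of length $N$, bordered by $\#$. A symbol of the $d$-successor is then a function $f_d$ of three adjacent symbols.

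A tile is a tuple $(l,c,r,\mu,d,i)$. Here $l,c,r$ are symbols with $c\ne\#$, and $\mu\in\{\exists,\forall\}$, $d\in\{0,1\}$, $i\in\{0,\dots,|x|,*\}$. If $c$ carries a machine state, that state must be non-rejecting and have mode $\mu$. If $i\ne*$, then $c$ must be symbol $i$ of the initial configuration, which is blank for $i=|x|$.

The set $\Theta_1$ is given by $l=\#$. The tile $\tau_0$ describes the first cell of the initial configuration, with $d=i=0$. Using primes for the second tile, $\mathit{Ver}$ is given by $c'=f_{d'}(l,c,r)$. The relation $\mathit{Hor}_b$ holds in two cases:

- $r\ne\#$, $(l',c',\mu',d')=(c,r,\mu,d)$, and $i'=\min(i+1,|x|)$, with $*$ left unchanged;
- $r=\#$, $l'=\#$, $i'=*$, and $d'=b$ if $\mu=\forall$.

In an infinite legal word, the successive *rows* of $N$ tiles spell a computation without rejecting configurations. A solution therefore supplies both successors of each universal configuration it reaches, and one successor of each existential one. So the machine accepts. Conversely, the prefixes of the encoded branches of an accepting computation tree form a solution.

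For a deterministic machine, allow only $\mu=\exists$. The game is then linear. ∎

#### Correct structures

We use one atom for each tile, $n$ address bits, colours $r_0,r_1,r_2$, clocks $c_0,c_1,c_2$, and an atom $z$. Indices of colours and clocks are taken modulo 3. The *data* of a state are the values of all these atoms except $z$. A state is *live* if $z$ is false.

The propositional formula $\mathit{init}$ specifies tile $\tau_0$, address 0, $r_0$, $c_0$ and $\neg z$. The formula $\mathit{ok}$ says that there is exactly one tile, one colour and one clock, and that the tile is in $\Theta_1$ iff the address is 0.

An edge is *idle* if it preserves the data. It is a *step* if all of the following hold:

- the clock increases by one, and the address increases by one modulo $N$;
- the colour increases by one if the old address is $N-1$, and is unchanged otherwise;
- the two tiles are related by $\mathit{Hor}$.

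A structure is *correct* if:

- **(C0)** the root satisfies $\mathit{init}$, and all states satisfy $\mathit{ok}$;
- **(C1)** every edge is idle or a step;
- **(C2)** from each live state with tile $\tau$, and for each $b$, some path with exactly one step leads to a live state with tile in $\mathit{Hor}_b(\tau)$;
- **(C3)** the tiles at the ends of any path with exactly $N$ steps are related by $\mathit{Ver}$.

In a correct structure, a path from the root spells a legal word, namely $\tau_0$ followed by the tile reached at each step. The words of paths that end in live states form a solution.

Conversely, a solution $\Sigma$ gives a finite structure $\mathcal K_\Sigma$. The live state of $w\in\Sigma$ is the pair consisting of the last $\min(|w|,N)$ tiles of $w$ and the number $j=(|w|-1)\bmod3N$. It carries the last tile of $w$, address $j\bmod N$, colour $\lfloor j/N\rfloor$ and clock $j\bmod3$. The root is the state of $\tau_0$.

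Whenever $w,w\tau\in\Sigma$, there is an edge from the state of $w$ to the state of $w\tau$. Each live state $s$ also has an edge to a *twin* with the same data and with $z$ true. The only successor of a twin is itself.

Conditions (C0)–(C2) are clear. For (C3), note that after $N-1$ steps the stored word has length $N$ and begins with the starting tile. The next step comes from a legal word, so it respects $\mathit{Ver}$. Thus $\mathcal K_\Sigma$ is correct.

#### Errors

An *error* is a tuple $\Lambda=(\alpha,\gamma,\delta,J)$ of three propositional formulas and a set of literals. It *occurs* at $s$ if $s\models\alpha$ and some finite path of $\gamma$-states leads from $s$ to a $\delta$-state that satisfies every literal of $J$ true at $s$.

For an address or colour literal $\ell$, let $\ell^+$ be a propositional formula saying that a step would make $\ell$ true. We use the following polynomially many errors, for $i=0,1,2$.

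- **(E1)** $(c_i,\ \neg c_{i+1},\ c_{i+2},\ \emptyset)$.
- **(E2)** $(c_i\wedge\ell,\ c_i,\ \neg\ell,\ \emptyset)$, for each data literal $\ell$.
- **(E3)** $(c_i\wedge\alpha',\ \neg c_{i+2},\ c_{i+1}\wedge\delta',\ \emptyset)$, where $(\alpha',\delta')$ is a pair $(\ell^+,\neg\ell)$ or a pair of tiles outside $\mathit{Hor}$.
- **(E4)** $(r_i\wedge\tau,\ \neg r_{i+2},\ r_{i+1}\wedge\tau',\ J)$, where $(\tau,\tau')\notin\mathit{Ver}$ and $J$ is the set of all address literals.

Assume (C0). An edge violating (C1) exhibits (E1), (E2) or (E3), according to the clock at its end. Conversely, (C1) excludes these errors. Indeed, a path from $c_i$ to $c_{i+2}$ passes $c_{i+1}$, a path within $c_i$ has no step, and a path from $c_i$ to $c_{i+1}$ that avoids $c_{i+2}$ has exactly one.

Assume (C1) as well. A path from colour $r_i$ has exactly $N$ steps iff it avoids $r_{i+2}$ and ends in $r_{i+1}$ at its starting address. So (C3) fails iff (E4) occurs.

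#### Progress formulas

For each fragment we choose a formula $\mathit{go}$ without $p$ that has two properties:

- **(G1)** it holds everywhere in every $\mathcal K_\Sigma$;
- **(G2)** if it holds everywhere in a structure satisfying (C0) and (C1), then (C2) holds.

Write $\mathit{Hor}_b(\tau)$ also for the disjunction of its tiles.

*With EU, or with AX and AG.* Take $\bigwedge_{i,\tau,b}(\neg z\wedge c_i\wedge\tau\to\nu)$, where $\nu$ is respectively
$$\mathrm E[c_i\,\mathrm U\,(\neg z\wedge c_{i+1}\wedge\mathit{Hor}_b(\tau))]\quad\text{or}\quad\mathrm{EX}(\neg z\wedge c_{i+1}\wedge\mathit{Hor}_b(\tau)).$$
Both properties are immediate.

*With AG alone, for linear games.* Take
$$(z\to\mathrm{AG}z)\wedge\bigwedge_i\big(\neg z\wedge c_i\to\mathrm{EF}(\neg z\wedge c_{i+1})\big).$$
Property (G1) is clear. For (G2), the path given by EF consists of live states. Cut it after its first step.

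*With AF.* Take the conjunction, over all $i,\tau,b$, of
$$c_i\to\mathrm{EG}c_i\wedge\mathrm{AF}(z\vee\neg c_i)\tag{1}$$
and
$$\begin{aligned}\neg z\wedge c_i\wedge\tau\ \to\ &\mathrm{EG}\big((c_i\wedge\neg z)\vee(c_{i+1}\wedge\mathit{Hor}_b(\tau))\big)\\&\wedge\neg\mathrm{EG}\big((c_i\wedge\neg z)\vee(c_{i+1}\wedge z)\big).\end{aligned}\tag{2}$$

In $\mathcal K_\Sigma$, the twins give (1). The first EG in (2) is witnessed by a step followed by a move to the twin. The second EG fails, since every successor of a live $c_i$-state satisfies $c_i\wedge z$ or $c_{i+1}\wedge\neg z$. This proves (G1).

For (G2), take a path witnessing the first EG in (2). It does not witness the second, so it reaches a live $c_{i+1}$-state with tile in $\mathit{Hor}_b(\tau)$. It avoids $c_{i+2}$, so it does this in exactly one step.

#### The formulas

When AG is definable, put
$$[\Lambda]_G=\alpha\wedge\mathrm{EF}p\wedge\mathrm{AG}(\mathrm{EF}p\to\gamma)\wedge\mathrm{AG}(p\to\delta)\wedge\bigwedge_{\ell\in J}\big(\ell\to\mathrm{AG}(p\to\ell)\big),$$
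$$\theta_G=\neg p\wedge\Big(\neg\mathit{init}\vee\mathrm{EF}\big(\neg\mathit{ok}\vee\neg\mathit{go}\vee\textstyle\bigvee_\Lambda[\Lambda]_G\big)\Big).$$

For AF, abbreviate $\mathrm{AF}(p\vee\beta)$ by $\Diamond\beta$. For errors (E1)–(E3), put
$$[\Lambda]_F=\alpha\wedge\mathrm{EG}(\neg p\wedge\gamma)\wedge\Diamond\delta.$$
For errors (E4), put
$$[\Lambda]_F=\alpha\wedge\mathrm{EG}(\neg p\wedge\gamma)\wedge\Diamond(z\wedge\delta)\wedge\bigwedge_{\ell\in J}\big(\ell\to\Diamond(z\wedge\ell)\big).$$
Finally, put
$$\theta_F=\mathrm{EG}\neg p\wedge\Big(\neg\mathit{init}\vee\Diamond\big(\neg\mathit{ok}\vee\neg\mathit{go}\vee\textstyle\bigvee_\Lambda[\Lambda]_F\big)\Big).$$

Both $\theta_G$ and $\theta_F$ have polynomial length and entail $\neg p$. The formula $\theta_F$ has temporal depth two.

**Lemma 4.** *Let $\theta$ be $\theta_G$ or $\theta_F$, with the appropriate formula $\mathit{go}$.*

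(i) *No $\mathcal K_\Sigma$ lies in $\mathsf F(\theta,\{p\})$.*

(ii) *Every structure that is not correct lies in $\mathsf F(\theta,\{p\})$.*

*Hence $\mathsf F(\theta,\{p\})$ is valid iff the game has no solution.*

*Proof.* (i) Suppose that $\mathcal K_\Sigma\leftrightarrow_{\{p\}}\mathcal K'\models\theta$. By invariance, $\mathit{init}$ holds at the root of $\mathcal K'$, and $\mathit{ok}$ and $\mathit{go}$ hold everywhere. So some $[\Lambda]_G$ or $[\Lambda]_F$ holds at a state of $\mathcal K'$. For $\theta_F$, this state is found on the path witnessing $\mathrm{EG}\neg p$.

For $[\Lambda]_G$, take a path from that state to a $p$-state. All its states satisfy $\mathrm{EF}p$, and hence $\gamma$. It exhibits $\Lambda$, and so does a matching path in $\mathcal K_\Sigma$.

For $[\Lambda]_F$, take the path witnessing $\mathrm{EG}(\neg p\wedge\gamma)$. Since $p$ is false on it, each required $\Diamond\beta$ is fulfilled on this same path by a $\beta$-state. Pass to a matching path in $\mathcal K_\Sigma$. For (E1)–(E3), it exhibits $\Lambda$ directly. For (E4), all $z$-states on a path of $\mathcal K_\Sigma$ are the same twin. That twin satisfies $\delta$ and all the required address literals, so again $\Lambda$ occurs.

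Both cases contradict the correctness of $\mathcal K_\Sigma$.

(ii) If $\mathit{init}$ fails at the root, make $p$ false everywhere. Otherwise there are two cases.

*Case 1: $\mathit{ok}$ or $\mathit{go}$ fails at some state.* For $\theta_G$, make $p$ false everywhere. For $\theta_F$, take a lasso $\pi$ through that state. In $\mathcal K^\pi$, make $p$ true exactly on the old states. Then $\mathrm{EG}\neg p$ holds, and every path from the root meets $p$ or the copy of the failing state.

*Case 2: $\mathit{ok}$ and $\mathit{go}$ hold everywhere.* By (G2), condition (C1) or (C3) fails. If (C1) fails, choose a path exhibiting an error $\Lambda$ among (E1)–(E3). Otherwise choose one exhibiting an error (E4). The path has at least one edge, because $\alpha$ and $\delta$ exclude each other under $\mathit{ok}$. Extend it backwards to the root, obtaining $s_0\dots s_j\dots s_k$ with $\Lambda$ occurring at $s_j$.

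For $\theta_G$, let $\pi$ be this path. In $\mathcal K^\pi$, make $p$ true only at $e_k$. The states reachable from $e_j$ that satisfy $\mathrm{EF}p$ are exactly $e_j,\dots,e_k$. So $[\Lambda]_G$ holds at $e_j$, and $\theta_G$ holds at the root.

For $\theta_F$, use (1) to continue from $s_k$ along a lasso with constant clock. Let $\pi$ be the whole lasso, with its loop starting after position $k$. The formula $\gamma$ holds from position $j$ onwards. For (E1)–(E3), this is because $\gamma$ depends only on the clock. For (E4), condition (C1) holds, so the continuation has constant data. By (1), the continuation also contains a $z$-state.

In $\mathcal K^\pi$, make $p$ true exactly on the old states. Then $\Diamond\beta$ holds at $e_i$ whenever $\beta$ holds at some $e_{i'}$ with $i'\ge i$. Hence $[\Lambda]_F$ holds at $e_j$, and $\theta_F$ holds at the root. ∎

**Proof of Theorem 3.** Fix a deterministic machine that, on input $1^k$, uses $2^{O(k)}$ cells and passes through at least $2^{2^k}$ distinct configurations before accepting. A binary counter does this. Its linear game has a solution.

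Let $\theta_k$ be $\theta_F$ if $O$ contains AF or AU. Otherwise AG is definable, and we take $\theta_G$ for linear games. By Lemma 4, $\mathsf F(\theta_k,\{p\})$ is not valid, and every structure outside it is correct.

Suppose that a correct structure has $m<2^{2^k}$ states. By (C2), it has a path from the root with infinitely many steps. Two rows $i<j\le m$ of the word spelled by this path start at the same state. Removing the segment between them gives a path whose row $i$ is the old row $j$. Both paths spell the unique computation of the machine. So configurations $i$ and $j$ coincide, a contradiction. ∎

### A.3 Proof of Theorem 4: lower bounds

With $\psi=\top$, each of the four problems asks whether $\mathsf F(\varphi,V)$ is valid. The three deterministic or alternating space classes involved in Lemma 3 and its proof are closed under complement.

If $O$ contains AF or AU, use $\theta_F$. If it contains EU, or both AX and AG, use $\theta_G$. Lemmas 3 and 4 give 2EXPTIME-hardness in these cases. For $O=\{\mathrm{AG}\}$, they give EXPSPACE-hardness through linear games.

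For $O=\emptyset$, validity of $\mathsf F(\theta,V)$ is validity of the quantified Boolean formula $\exists V\theta$, which is $\Pi_2^p$-hard. We may conjoin $\neg p$ for a fresh forgotten atom $p$.

For $O=\{\mathrm{AX}\}$, we use the NEXPTIME-complete problem of tiling a $2^n\times2^n$ square whose first $n$ tiles are prescribed (van Emde Boas 1997). Put $k=2n+1$. The atoms $x_1,\dots,x_{2n}$ name a cell, and $x_k$ is an extra bit. Let $\mathit{grid}$ be the conjunction of
$$\bigwedge_{j=1}^k\mathrm{AX}^{j-1}\big(\mathrm{EX\,AX}^{k-j}x_j\wedge\mathrm{EX\,AX}^{k-j}\neg x_j\big)$$
with a formula saying that each state at depth $k$ has exactly one tile, and that prescribed cells have their prescribed tiles. It forces all valuations of $x_1,\dots,x_k$ to occur at depth $k$.

For $e=(0,0),(1,0),(0,1)$, let $C_e$ be equality, horizontal compatibility and vertical compatibility, respectively. Let $\mathit{in}_e$ say that the cell shifted by $e$ lies in the square. Let $\kappa_{e,j}$ express bit $j$ of the cell if $x_k$ holds, and bit $j$ of the shifted cell otherwise. Define $\theta$ as the conjunction of $\neg p$ with
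$$\begin{aligned}\neg\mathit{grid}\ \vee\bigvee_{e,\ (\tau,\tau')\notin C_e}\Big(&\mathrm{EX}^k(p\wedge\neg x_k\wedge\mathit{in}_e\wedge\tau)\wedge\mathrm{EX}^k(p\wedge x_k\wedge\tau')\\&\wedge\bigwedge_{j\le2n}\big(\mathrm{AX}^k(p\to\kappa_{e,j})\vee\mathrm{AX}^k(p\to\neg\kappa_{e,j})\big)\Big).\end{aligned}$$

A *clash* is a pair of states at depth $k$, with extra bits 0 and 1, whose cells differ by some $e$ and whose tiles violate $C_e$. A structure lies in $\mathsf F(\theta,\{p\})$ iff it violates $\mathit{grid}$ or has a clash. Indeed, a witness satisfying the second disjunct has a clash, which transfers along the bisimulation. Conversely, we can copy the root and mark just the two clashing states by $p$.

If $\mathit{grid}$ holds and there is no clash, the case $e=(0,0)$ gives each cell a unique tile. The other cases show that these tiles form a tiling. Conversely, a tiling gives a binary tree, with loops at its leaves, that satisfies $\mathit{grid}$ and has no clash. So $\mathsf F(\theta,\{p\})$ is valid iff there is no tiling.

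### A.4 Proof of Theorem 4: upper bounds

It suffices to treat problem 1. Since $\mathsf F(\varphi,V)$ is closed under $\leftrightarrow_V$, problem 3 is equivalent to problem 1, and problem 4 consists of two instances of it.

Problem 2 also requires $\mathsf F(\varphi,V)\models\psi$. This is equivalent to $\varphi^*\models\psi$, where $\varphi^*$ replaces the atoms of $V$ by fresh copies. For one direction, take a model of $\varphi^*\wedge\neg\psi$. Giving $V$ the values of the copies produces a witness for it.

For the other direction, let $B$ be a $V$-bisimulation between $\mathcal K\not\models\psi$ and $\mathcal K'\models\varphi$. Form a structure on $B$ with componentwise edges. Read the original atoms from $\mathcal K$ and the copies from $\mathcal K'$. By invariance, this structure satisfies $\varphi^*\wedge\neg\psi$.

The extra test is therefore in EXPTIME, and in coNP for $O=\emptyset$.

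Lemma 2 gives the general 2EXPTIME bound for problem 1. For $O=\emptyset$, the problem is the validity of $\psi\to\exists V\varphi$, which is in $\Pi_2^p$. Two cases remain.

#### The operator AX

Let $d$ bound the temporal depths of $\varphi$ and $\psi$, and put $P_i=\mathrm{Pre}^i(S\times T)$. We claim that $\mathcal K\models\mathsf F(\varphi,V)$ iff $(s_0,t)\in P_{d+1}$ for some $t\ni\varphi$. Necessity follows from $Z_{\mathcal K}\subseteq P_{d+1}$.

For sufficiency, add to $\mathcal K$ the states $(s,t,i)$ with $(s,t)\in P_i$ and $1\le i\le d+1$, labelled as in Lemma 1. For $i>1$, the successors of $(s,t,i)$ are the states $(s',t',i-1)$ with $(s,t)\to(s',t')$. For $i=1$, they are the successors of $s$. Projection is a $V$-bisimulation. By induction, a subformula of depth less than $i$ holds at $(s,t,i)$ iff it belongs to $t$. This proves the claim.

Thus $\psi\wedge\neg\mathsf F(\varphi,V)$ is expressed by a $\mathrm{CTL_{AX}}$ formula of depth at most $d+1$ with $k=|\psi|+2^{O(|\varphi|)}$ subformulas. Suppose it has a model. Unravel the model to depth $d+1$, keep at each node one successor for each true EX-subformula and at least one in all, and put loops at the leaves. The result is a model with $k^{O(d+1)}$ states. It can be guessed and checked in exponential time.

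#### The operator AG

We use an auxiliary operator. The formula $\mathrm{Path}(\lambda;\varepsilon;\omega_1,\dots,\omega_k)$ holds at $s$ if there is a path of $\lambda$-states from $s$ that either is finite and ends in an $\varepsilon$-state, or is infinite and meets each $\omega_i$ infinitely often.

**Lemma 5.** *For $\varphi\in\mathrm{CTL_{AG}}$, one can compute in exponential time a definition of $\mathsf F(\varphi,V)$ with $2^{O(|\varphi|)}$ subformulas, built from constants and literals by $\wedge$, $\vee$, EX, AG and Path.*

*Proof.* The only temporal subformulas have the form $\mathrm{EF}\alpha$. The *level* of a type is the set of those that it contains. Then $t\to t'$ iff the level of $t'$ is included in that of $t$.

Call a set $Z$ of matching pairs *good* if each $(s,t)\in Z$ satisfies (a) with respect to $Z$ and, for each $\mathrm{EF}\alpha\in t$, has a $\to$-path in $Z$ to a type containing $\alpha$. By Lemma 1(i), $Z_{\mathcal K}$ is good. Every type on such a path contains $\mathrm{EF}\alpha$, so each good set satisfies $Z\subseteq\Gamma(Z)$. Hence $Z_{\mathcal K}$ is the largest good set.

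We define formulas by induction on the level $X$. Below, $t$ ranges over the types of level $X$, and $\mathrm{EF}\alpha$ ranges over $X$. Put $w_{t,\alpha}=\top$ if $\alpha\in t$. Otherwise put
$$w_{t,\alpha}=\mathrm{EX}\bigvee\{\zeta_{X'}:X'\subsetneq X,\ \mathrm{EF}\alpha\in X'\}.$$
Then put
$$g_X=\mathrm{Path}\Big(\bigvee_t\mathit{mat}_t;\ \bigvee_t\big(\mathit{mat}_t\wedge\bigwedge_\alpha w_{t,\alpha}\big);\ \Big(\bigvee_t(\mathit{mat}_t\wedge w_{t,\alpha})\Big)_\alpha\Big),$$
$$\zeta_X=g_X\wedge\mathrm{AG}\Big(g_X\vee\bigvee_{X'\subsetneq X}\zeta_{X'}\Big).$$
We show by induction that $s\models\zeta_X$ iff $(s,t)\in Z_{\mathcal K}$ for some $t$ of level $X$.

Suppose that such a pair exists. In the graph of the level-$X$ pairs of $Z_{\mathcal K}$, follow a path from it to a bottom strongly connected component $C$. For $\mathrm{EF}\alpha\in X$, a fulfilling path from $C$ either reaches $\alpha$ in $C$, or leaves $C$ for a lower level containing $\mathrm{EF}\alpha$. In both cases, some $(s',t')\in C$ has $s'\models w_{t',\alpha}$.

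If $C$ is a single pair, stop there. Otherwise go round all of $C$ forever. Either way, $s\models g_X$. By (a), every state reachable from $s$ occurs in $Z_{\mathcal K}$ at some level included in $X$. By what we have just shown and the induction hypothesis, $s\models\zeta_X$.

Conversely, let $s\models\zeta_X$. For each state reachable from $s$ that satisfies $g_X$, choose a witnessing path. Assign matching types of level $X$ to its positions. On a finite path, give the last position a type $t$ for which all $w_{t,\alpha}$ hold. On an infinite path, serve the formulas $\alpha$ in rotation, so that for each $\alpha$ infinitely many positions have a type $t$ for which $w_{t,\alpha}$ holds.

Add all these pairs to $Z_{\mathcal K}$. Condition (a) holds, since each successor satisfies $g_X$ or a lower $\zeta_{X'}$. To fulfil $\mathrm{EF}\alpha$, follow the chosen path to a position satisfying $w_{t,\alpha}$, and continue at a lower level in $Z_{\mathcal K}$ if necessary. The enlarged set is good, so it equals $Z_{\mathcal K}$. This completes the induction.

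Finally, $Z_{\mathcal K}=\mathrm{Pre}(Z_{\mathcal K})$. So for $t$ of level $X$, we have $(s,t)\in Z_{\mathcal K}$ iff $s$ satisfies
$$\mathit{mat}_t\wedge\mathrm{AG}\bigvee_{X'\subseteq X}\zeta_{X'}\wedge\bigwedge_{\mathrm{EF}\alpha\text{ pending in }t}\mathrm{EX}\bigvee\{\zeta_{X'}:X'\subseteq X,\ \mathrm{EF}\alpha\in X'\}.$$
Here AG can replace AX because (a) propagates to all reachable states. Take the disjunction over all $t\ni\varphi$. ∎

Let $\mathrm D(\kappa;\delta;\omega_1,\dots,\omega_k)$ be the dual of Path. It says that every finite path avoiding $\kappa$ ends in a $\delta$-state, and that every infinite path avoiding $\kappa$ satisfies some $\omega_i$ from some point on. In particular, $\mathrm{AG}\delta\equiv\mathrm D(\bot;\delta;\top)$.

By Lemma 5, $\psi\wedge\neg\mathsf F(\varphi,V)$ is expressed by a formula of exponential size built from constants and literals by $\wedge$, $\vee$, AX, EF and D. The next lemma therefore gives the EXPSPACE bound.

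**Lemma 6.** *Satisfiability of such formulas is decidable in polynomial space, even when subformulas are shared.*

*Proof.* A *Hintikka set* $H$ is a set of subformulas with the following properties. It contains neither $\bot$ nor complementary literals. It contains both parts of each of its conjunctions, and some part of each of its disjunctions. If $\mathrm D(\kappa;\delta;\bar\omega)\in H$ and $\kappa\notin H$, then $\delta\in H$; we call this D-formula *active* in $H$.

The *level* of $H$ is its set of EF-formulas. Write $H\Rightarrow H'$ if the level of $H'$ is included in that of $H$, and $H'$ contains every D-formula active in $H$ and every $\alpha$ with $\mathrm{AX}\alpha\in H$.

We define *realisable* sets by induction on the level. An *exit* of $H$ is a realisable $H'$ of strictly smaller level with $H\Rightarrow H'$. The set $H$ is realisable if there is a path $H=H_0\Rightarrow\dots\Rightarrow H_b$ of constant level, with a final segment $C=H_a,\dots,H_b$, such that:

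- **(R1)** either $a=b$ and $H_b$ has an exit, or $H_b\Rightarrow H_a$ and each D-formula active throughout $C$ has one of its formulas $\omega_i$ in all members of $C$;
- **(R2)** for each $\mathrm{EF}\alpha\in H$, some member of $C$ contains $\alpha$ or has an exit containing $\mathrm{EF}\alpha$.

We claim that a formula is satisfiable iff it belongs to a realisable set.

Let $H$ be realisable. Use the positions of its path as states, labelled by the atoms of their sets. Add the back edge in the second case of (R1). Attach disjoint copies of the structures built inductively for the exits used. All edges respect $\Rightarrow$, and every infinite path eventually runs round one of the cycles.

By induction on formulas, each state satisfies all formulas in its set. For EF, condition (R2) and induction on the level give a reachable state whose set contains the argument. A D-formula stays active along any path avoiding $\kappa$. So $\delta$ holds along that path, and (R1) handles its final cycle. The other cases are immediate.

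Conversely, the subformulas true at a state of a structure form a Hintikka set, and edges respect $\Rightarrow$. We show by induction on the level that these sets are realisable. From a given state, move within its level to a bottom strongly connected component of the states of that level.

If the component contains a cycle, take for $C$ a closed walk through all its states. Repeating this walk gives a path of the structure, so (R1) holds. Otherwise the component is a single state whose successors all have lower level, and again (R1) holds. A path fulfilling $\mathrm{EF}\alpha$ from the component either meets $\alpha$ inside it or leaves it for a lower level containing $\mathrm{EF}\alpha$. This gives (R2).

To test realisability, guess the path one set at a time. Store the current set, $H_a$, the formulas present throughout $C$ so far, the D-formulas active throughout it, and the EF-formulas already served. Guess exits and verify them recursively. Each recursive call lowers the level, so the stack has linear depth. This uses nondeterministic polynomial space, and Savitch's theorem applies. ∎

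This completes the proof of Theorem 4.

### A.5 The algorithm

**Proof of Proposition 1.** Let
$$\varphi=p\wedge\mathrm{AG}\big((p\to\mathrm{AX}\neg p)\wedge(\neg p\to\mathrm{AX}p)\wedge(a\to p)\big).$$
Let $\mathcal C_j$ be a chain of $j$ unlabelled states, followed by one $a$-state and one unlabelled state with a loop. It has $j+2$ states, and it lies in $\mathsf F(\varphi,\{p\})$ iff $j$ is even.

A formula with $e$ distinct EX-subformulas has the same value on all $\mathcal C_j$ with $j>e$. This follows by induction on the formula. The operator EX shifts the threshold by one. An until whose arguments are constant in this range either has its value fixed by them or inherits it from the successor.

For $m\ge4$, a formula as in the proposition distinguishes $\mathcal C_{m-3}$ from $\mathcal C_{m-2}$. Hence $e\ge m-3$. ∎
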